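\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dW}{d_{\mathrm{W}}}

\title{The Mean Field Limit of a Deep Neural Network\\ by Continuous Dependence on the Initial Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the law of large numbers of Sirignano and Spiliopoulos for a neural network with two hidden layers trained by stochastic gradient descent. The proof covers the iterated limit in the widths $N_1$ and $N_2$, the existence and uniqueness of the limit, and the rate $N_2^{-1/2}$. Networks of finite and infinite width follow the same differential equation, and this equation is Lipschitz when the middle weights are measured in the cut norm. In that norm an i.i.d.\ matrix is close to a constant. Both limits in the widths therefore reduce to elementary statements about the weights at time zero. The same estimate shows that the widths may diverge in any order.
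\end{abstract}

\section{Introduction}

Neural networks are usually trained by stochastic gradient descent (SGD), and mean field limits describe this training when the number of hidden units is large. With one hidden layer, the empirical measure of the parameters converges to the solution of a closed evolution equation \cite{CB,MMN,RV,SS1}. With two hidden layers the situation is more delicate, because every middle weight belongs to two units. Sirignano and Spiliopoulos \cite{SS} obtained a law of large numbers in this case by sending the two widths to infinity in turn. The purpose of this paper is to give a simpler proof of their theorem.

The network is
\begin{equation}\label{eq:net}
g^{N_1,N_2}_\theta(x)=\frac1{N_2}\sum_{i=1}^{N_2}C^i\sigma(Z^i(x)),
\qquad
Z^i(x)=\frac1{N_1}\sum_{j=1}^{N_1}W^{2,i,j}\sigma(W^{1,j}\cdot x),
\end{equation}
where $\theta$ collects the weights $C^i,W^{2,i,j}\in\R$ and $W^{1,j}\in\R^d$. It is fitted to samples $(x_k,y_k)$ under the squared loss. We take the learning rates of \cite{SS}, namely $N_2/N_1$ for $C$, $N_2$ for $W^2$ and $1$ for $W^1$. Writing $e_k=y_k-g^{N_1,N_2}_{\theta_k}(x_k)$, the algorithm is then
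\begin{equation}\label{eq:sgd}
\begin{aligned}
C^i_{k+1}&=C^i_k+\frac{e_k}{N_1}\,\sigma(Z^i_k(x_k)),\\
W^{2,i,j}_{k+1}&=W^{2,i,j}_k+\frac{e_k}{N_1}\,C^i_k\sigma'(Z^i_k(x_k))\,\sigma(W^{1,j}_k\cdot x_k),\\
W^{1,j}_{k+1}&=W^{1,j}_k+\frac{e_k}{N_1}\Big(\frac1{N_2}\sum_{i=1}^{N_2}C^i_k\sigma'(Z^i_k(x_k))W^{2,i,j}_k\Big)\sigma'(W^{1,j}_k\cdot x_k)\,x_k.
\end{aligned}
\end{equation}

Our starting point is that the increments in \eqref{eq:sgd} involve the matrix $W^2$ only through its action, and that of its transpose, on bounded vectors. The cut norm measures exactly this action. Training is therefore stable under perturbations of $W^2$ that are small in cut norm, even if each entry changes by an amount of order one. Replacing the random initial matrix by its mean is such a perturbation.

The earlier proofs work along the trajectories. In \cite{SS}, the first limit is obtained from relative compactness, identification of the limit points, and uniqueness for a measure evolution equation. The second is obtained by coupling with independent limiting particles. Ara\'ujo, Oliveira and Yukimura \cite{AOY} treat deeper networks with frozen outer layers through a McKean--Vlasov problem. The simplest later treatment that we know of with all layers trained is due to Nguyen and Pham \cite{NP,PN}. They embed the initialization in a fixed probability space and apply a coupling in the manner of Sznitman \cite{Sz}. We compare these arguments with ours in Section \ref{S:disc}.

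The tools that we use have precedents. Networks indexed by probability spaces appear in \cite{NP,EW}. Deducing a mean field limit from continuous dependence on the initial data is the method of Dobrushin \cite{Do}. The cut norm comes from Frieze and Kannan \cite{FK}. Continuity with respect to it has been used for particles on graphs \cite{BCW,JPS} and for gradient flows on large symmetric matrices \cite{OPST,HOPST}. Closest in method is Zhou \cite[Theorem 1.12]{Zh}, who proves stability in the same combination of $L^1$ and cut norms for particles with adaptive weights. The drift there is a sum of pair interactions, affine in the weights, so it does not include \eqref{eq:sgd}, and the general rate obtained there is $(\log N)^{-1/2}$. Our contribution is to observe that backpropagation satisfies such an estimate, and that the estimate yields the whole theorem of \cite{SS} with its rate. No result of the papers just cited is used in the proof.

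Section \ref{S:main} states the results and Section \ref{S:disc} discusses them. Convergence is proved in Section \ref{S:conv} and uniqueness in Section \ref{S:uniq}. Section \ref{S:concl} concludes. Appendix \ref{A:first} translates the first limit into the language of empirical measures, and Appendix \ref{A:joint} treats simultaneous limits.

\section{Main Results}\label{S:main}

\begin{assumption}\label{A}
The following conditions are in force in all statements.
\begin{itemize}
\item $\sigma\in C^2_b(\R)$, that is, $\sigma$, $\sigma'$ and $\sigma''$ are continuous and bounded.
\item The samples $z_k=(x_k,y_k)$ are i.i.d.\ and independent of the initial weights. Their law $\pi$ is carried by a compact set $\cX\times\cY$.
\item The initial weights $C^i_\circ$, $W^{2,i,j}_\circ$, $W^{1,j}_\circ$ are independent. Their laws are $\mu_c$, $\mu_{W^2}$, $\mu_{W^1}$, carried by compact sets $\cC$, $\cW^2$, $\cW^1$.
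\end{itemize}
\end{assumption}

This is the setting of \cite{SS}, except that the initial laws need not have densities. Fix $T<\infty$; the statements in \cite{SS} are for $T=1$. Suprema over $t$ and $x$ are taken over $[0,T]$ and $\cX$. The letter $K$ denotes constants that depend only on $T$, $d$, $\sigma$ and the compact sets above. Set
\[
g^{N_1,N_2}_t=g^{N_1,N_2}_{\theta_k},\qquad
\gamma^{N_1,N_2}_t=\frac1{N_1}\sum_{j=1}^{N_1}\delta_{(W^{1,j}_k,\,(W^{2,i,j}_k)_i,\,(C^i_k)_i)},
\qquad k=\lfloor N_1t\rfloor .
\]
We write $(w,u,c)$ for a point of $\R^d\times\R^{N_2}\times\R^{N_2}$, $\langle f,\gamma\rangle$ for $\int f\,d\gamma$, and $\dW$ for the Wasserstein distance of order one. Let
\[
S=\cW^1\times(\cW^2)^{N_2},\qquad \nu=\mu_{W^1}\otimes\mu_{W^2}^{\otimes N_2}.
\]
The first statement contains \cite[Lemma 2.2]{SS}. Its role is to define the intermediate output $g^{N_2}_t$.

\begin{lemma}\label{L:first}
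For each $N_2$ there is a continuous measure-valued process $\gamma^{N_2}$, starting from $\nu\otimes\delta_{(C^1_\circ,\dots,C^{N_2}_\circ)}$, such that $\E\sup_t\dW(\gamma^{N_1,N_2}_t,\gamma^{N_2}_t)\to0$ as $N_1\to\infty$. Put
\begin{equation}\label{eq:gN2}
Z^{i,N_2}_t(x)=\langle u_i\sigma(w\cdot x),\gamma^{N_2}_t\rangle,\qquad
g^{N_2}_t(x)=\frac1{N_2}\sum_{i=1}^{N_2}\langle c_i,\gamma^{N_2}_t\rangle\,\sigma(Z^{i,N_2}_t(x)).
\end{equation}
Then, for all $f\in C^2_b(\R^{d+2N_2})$,
\begin{equation}\label{eq:evol}
\langle f,\gamma^{N_2}_t\rangle-\langle f,\gamma^{N_2}_0\rangle
=\int_0^t\!\!\int(y-g^{N_2}_s(x))\,\langle\mathcal A_{s,x}f,\gamma^{N_2}_s\rangle\,\pi(dx,dy)\,ds,
\end{equation}
where
\[
\mathcal A_{s,x}f=\sum_{i=1}^{N_2}\Big[\sigma(Z^{i,N_2}_s(x))\,\partial_{c_i}f
+c_i\sigma'(Z^{i,N_2}_s(x))\Big(\sigma(w\cdot x)\,\partial_{u_i}f+\frac{u_i}{N_2}\sigma'(w\cdot x)\,x\cdot\nabla_wf\Big)\Big].
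\]
\end{lemma}

The final limit is described by the following system, indexed by $(c,w,u)\in\cC\times\cW^1\times\cW^2$:
\begin{equation}\label{eq:limit}
\begin{aligned}
\tilde C^c_t&=c+\int_0^t\!\!\int(y-g_s(x))\,\sigma(\tilde Z^c_s(x))\,\pi(dx,dy)\,ds,\\
\tilde W^{2,c,w,u}_t&=u+\int_0^t\!\!\int(y-g_s(x))\,\tilde C^c_s\sigma'(\tilde Z^c_s(x))\,\sigma(\tilde W^{1,w}_s\cdot x)\,\pi(dx,dy)\,ds,\\
\tilde W^{1,w}_t&=w+\int_0^t\!\!\int(y-g_s(x))\,V^w_s(x)\,\sigma'(\tilde W^{1,w}_s\cdot x)\,x\,\pi(dx,dy)\,ds,\\
\tilde Z^c_t(x)&=\iint\tilde W^{2,c,w,u}_t\,\sigma(\tilde W^{1,w}_t\cdot x)\,\mu_{W^2}(du)\,\mu_{W^1}(dw),\\
V^w_t(x)&=\iint\tilde C^c_t\sigma'(\tilde Z^c_t(x))\,\tilde W^{2,c,w,u}_t\,\mu_{W^2}(du)\,\mu_c(dc),\\
g_t(x)&=\int\tilde C^c_t\,\sigma(\tilde Z^c_t(x))\,\mu_c(dc).
\end{aligned}
\end{equation}
Solutions are understood to be bounded and measurable on $[0,T]\times\cC\times\cW^1\times\cW^2$. This class includes the continuous solutions considered in \cite{SS}.

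\begin{theorem}\label{T}
The system \eqref{eq:limit} has exactly one solution, and this solution is continuous. Moreover,
\begin{align}
\lim_{N_1\to\infty}\E\sup_{t,x}|g^{N_1,N_2}_t(x)-g^{N_2}_t(x)|&=0\quad\text{for every }N_2,\label{eq:T1}\\
\E\sup_{t,x}|g^{N_2}_t(x)-g_t(x)|&\le KN_2^{-1/2}.\label{eq:T2}
\end{align}
In particular, $\lim_{N_2\to\infty}\lim_{N_1\to\infty}g^{N_1,N_2}_t(x)=g_t(x)$ in probability, for all $t\in[0,T]$ and $x\in\cX$.
\end{theorem}

This is \cite[Theorem 2.3]{SS}, strengthened by having the suprema inside the expectations.

\section{Discussion on the proof and its consequences}\label{S:disc}

\subsection{Comparison with earlier proofs}

A coupling proof evaluates the limiting trajectories at randomly sampled units. It must then estimate, along these trajectories, the sampling errors in the forward average $Z$, the backward average $V$ and the output $g$, and carry them through a Gronwall argument. This is done in mean square in \cite[Section 5]{SS}, after the separate compactness argument for the first layer. In \cite{NP,PN} it is done with high probability and uniformly over the units. The resulting bound \cite[Theorem 3]{PN} contains a term of order $(\log\max(N_1,N_2)/\min(N_1,N_2))^{1/2}$, so by itself it does not allow $N_1\to\infty$ with $N_2$ fixed.

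Here no sampling error over units is estimated at a positive time. The structure of the network enters through one deterministic Lipschitz estimate, Lemma \ref{L:lip}, and an a priori bound. These give existence and uniqueness, and they reduce convergence to the following facts:
\begin{itemize}
\item the SGD noise is a sum of independent centered terms (Section \ref{SS:sgd});
\item the empirical measure of an i.i.d.\ sample converges (Section \ref{SS:N1});
\item an average of $N_2$ independent bounded variables has variance $O(1/N_2)$ (Section \ref{SS:N2}).
\end{itemize}
The proof of Theorem \ref{T} needs no tightness, no uniqueness theory for \eqref{eq:evol}, no exchangeability argument, no embedding theorem and no exponential concentration inequality.

\subsection{The rate and the order of the limits}

The exponent in \eqref{eq:T2} cannot be improved in general. Indeed, $g^{N_2}_0(x)-g_0(x)$ is a deterministic multiple, not depending on $N_2$, of $N_2^{-1}\sum_i(C^i_\circ-\E C^i_\circ)$. The order of the limits, on the other hand, is immaterial. The next statement is proved in Appendix \ref{A:joint} and is not needed for Theorem \ref{T}.

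\begin{corollary}\label{C:joint}
Let $\mu^{N_1}_{W^1}$ be the empirical measure of the $W^{1,j}_\circ$. Then
\[
\E\sup_{t,x}|g^{N_1,N_2}_t(x)-g_t(x)|\le K\Big(N_1^{-1/2}+N_2^{-1/2}+\E\,\dW(\mu^{N_1}_{W^1},\mu_{W^1})\Big),
\]
and the right side tends to zero whenever $\min(N_1,N_2)\to\infty$.
\end{corollary}

The decay of the last term depends on $d$. In this respect the bounds of \cite{NP,PN} are stronger: they are dimension-free, and they also control each individual weight. Neither feature is part of the theorem of \cite{SS}.

\section{Proof of Theorem \ref{T}: Characterization of the limit}\label{S:conv}

\subsection{One system for all widths}

Let $I$ and $J$ be probability spaces, whose points label the units of the second and the first layer. We denote their measures by $da$ and $db$. A \emph{network} is a triple $\theta=(C,U,W)$ of bounded measurable maps $C:I\to\R$, $U:I\times J\to\R$ and $W:J\to\R^d$. The networks on $(I,J)$ form a Banach space under the supremum norm $\norm{\cdot}_\infty$. Write
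\[
(Uh)(a)=\int_JU(a,b)h(b)\,db,\qquad (U^*f)(b)=\int_IU(a,b)f(a)\,da.
\]
For $z=(x,y)\in\cX\times\cY$, the forward and backward passes are
\[
H=\sigma(W\cdot x),\quad Z=UH,\quad g(\theta,x)=\int_IC\sigma(Z)\,da,\quad D=C\sigma'(Z),\quad V=U^*D.
\]
With $(D\otimes H)(a,b)=D(a)H(b)$, define
\[
F(\theta,z)=(y-g(\theta,x))\big(\sigma(Z),\ D\otimes H,\ V\sigma'(W\cdot x)x\big),
\qquad \bar F(\theta)=\int F(\theta,z)\,\pi(dz).
\]

We need three initial networks. Give $[N]=\{1,\dots,N\}$ the uniform measure, and let $m$ be the mean of $\mu_{W^2}$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|ccc}
 & \text{label in }I & \text{label in }J & C & U & W\\ \hline
\theta_0 & i\in[N_2] & j\in[N_1] & C^i_\circ & W^{2,i,j}_\circ & W^{1,j}_\circ\\
\theta^{N_2} & i\in[N_2] & (w,u)\in(S,\nu) & C^i_\circ & u_i & w\\
\theta^\infty & c\in(\cC,\mu_c) & w\in(\cW^1,\mu_{W^1}) & c & m & w
\end{array}
\]
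Their supremum norms are bounded independently of $N_1$ and $N_2$. The algorithm \eqref{eq:sgd} starts from $\theta_0$ and reads
\begin{equation}\label{eq:euler}
\theta_{k+1}=\theta_k+N_1^{-1}F(\theta_k,z_k).
\end{equation}

\subsection{The Lipschitz estimate}

We use the cut norm in the form
\[
\norm{U}_\square=\sup_{|f|\le1,\,|h|\le1}\iint f(a)U(a,b)h(b)\,da\,db
=\sup_{|h|\le1}\norm{Uh}_1=\sup_{|f|\le1}\norm{U^*f}_1,
\]
where $f$ and $h$ are measurable and $\norm{\cdot}_1$ is the $L^1$ norm. Clearly $\norm{U}_\square\le\norm{U}_1$. Networks are compared in the seminorm
\[
\norm{\theta}=\norm{C}_1+\norm{U}_\square+\norm{W}_1 .
\]
In the next two lemmas $K$ may also depend on $R$. It never depends on $I$ or $J$.

\begin{lemma}\label{L:lip}
If $\norm{\theta}_\infty,\norm{\hat\theta}_\infty\le R$ and $z=(x,y)\in\cX\times\cY$, then $\norm{F(\theta,z)}_\infty\le K$ and
\[
|g(\theta,x)-g(\hat\theta,x)|+\norm{F(\theta,z)-F(\hat\theta,z)}\le K\norm{\theta-\hat\theta}.
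\]
The inequality also holds with $\norm{\cdot}_\infty$ in place of $\norm{\cdot}$ on both sides.
\end{lemma}

\begin{proof}
The quantities $H,Z,g,D,V$ are bounded by $K$, and hence so is $F$. Let $\Delta$ denote the value at $\theta$ minus the value at $\hat\theta$. We have $\Delta Z=(\Delta U)H+\hat U\Delta H$ and $\Delta V=(\Delta U)^*D+\hat U^*\Delta D$. Since $\sigma$ and $\sigma'$ are bounded and Lipschitz,
\begin{align*}
\norm{\Delta H}_1+\norm{\Delta\sigma'(W\cdot x)}_1&\le K\norm{\Delta W}_1,\\
\norm{\Delta Z}_1&\le\norm{\Delta U}_\square\norm{H}_\infty+R\norm{\Delta H}_1,\\
|\Delta g|+\norm{\Delta\sigma(Z)}_1+\norm{\Delta D}_1&\le K(\norm{\Delta C}_1+\norm{\Delta Z}_1),\\
\norm{\Delta V}_1&\le\norm{\Delta U}_\square\norm{D}_\infty+R\norm{\Delta D}_1.
\end{align*}
Reading from the top, every left side is at most $K\norm{\Delta\theta}$. Each component of $F$ is a product of bounded factors whose differences have just been estimated. So each component of $\Delta F$ has $L^1$ norm at most $K\norm{\Delta\theta}$, which proves the inequality. The same lines hold when every norm is replaced by the supremum norm.
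\end{proof}

\subsection{A priori bounds and stability}

\begin{lemma}\label{L:flow}
Let $\norm{\theta}_\infty,\norm{\hat\theta}_\infty\le R$. The equation $\frac{d}{dt}\Phi_t\theta=\bar F(\Phi_t\theta)$, $\Phi_0\theta=\theta$, has a unique solution on $[0,T]$ in the Banach space of networks. It satisfies $\sup_t\norm{\Phi_t\theta}_\infty\le K$ and
\begin{equation}\label{eq:stab}
\sup_t\norm{\Phi_t\theta-\Phi_t\hat\theta}+\sup_{t,x}|g(\Phi_t\theta,x)-g(\Phi_t\hat\theta,x)|\le K\norm{\theta-\hat\theta}.
\end{equation}
The iterates \eqref{eq:euler} satisfy $\norm{\theta_k}_\infty\le K$ for $k\le N_1T$.
\end{lemma}

\begin{proof}
For an arbitrary network, the three components of $F$ are bounded respectively by
\[
K(1+\norm{C}_\infty),\qquad K(1+\norm{C}_\infty)^2,\qquad K(1+\norm{C}_\infty)^2\norm{U}_\infty,
\]
with $K$ independent of $R$. Along a solution, or along \eqref{eq:euler}, the first bound and Gronwall's inequality control $C$ up to time $T$. The second bound then controls $U$, and the third controls $W$. By Lemma \ref{L:lip}, $\bar F$ is Lipschitz on bounded sets in the supremum norm. The Picard--Lindel\"of theorem gives a unique local solution, and the bound just proved extends it to $[0,T]$. Finally, by Fubini's theorem and Lemma \ref{L:lip},
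\[
\norm{\Phi_t\theta-\Phi_t\hat\theta}\le\norm{\theta-\hat\theta}+K\int_0^t\norm{\Phi_s\theta-\Phi_s\hat\theta}\,ds.
\]
Gronwall's inequality and the Lipschitz bound for $g$ give \eqref{eq:stab}.
\end{proof}

To compare networks with different label spaces, we relabel them. If $p:I'\to I$ and $q:J'\to J$ are measure preserving, then $(C\circ p,\,U\circ(p\times q),\,W\circ q)$ is a network on $(I',J')$. By change of variables, this operation preserves $g$ and commutes with $F$. By uniqueness it commutes with $\Phi_t$. \emph{We may therefore bound the difference of two outputs by applying \eqref{eq:stab} after any relabeling to common spaces.}

For the rest of this section we set
\begin{equation}\label{eq:ident}
g^{N_2}_t(x)=g(\Phi_t\theta^{N_2},x),\qquad g_t(x)=g(\Phi_t\theta^\infty,x).
\end{equation}
Appendix \ref{A:first} and Section \ref{S:uniq} check that these are the functions in \eqref{eq:gN2} and \eqref{eq:limit}.

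\subsection{Bound for the SGD error}\label{SS:sgd}

Put $\epsilon=1/N_1$ and $\vartheta_k=\Phi_{k\epsilon}\theta_0$ for $k\le N_1T$. By the two lemmas, $\Phi_t\theta_0$ and $\bar F(\Phi_t\theta_0)$ are $K$-Lipschitz in $t$. Hence $\vartheta_k=\theta_0+\epsilon\sum_{l<k}\bar F(\vartheta_l)+r_k$ with $\norm{r_k}\le K\epsilon$. Together with \eqref{eq:euler}, this gives
\[
\theta_k-\vartheta_k=\epsilon\sum_{l<k}\big[F(\theta_l,z_l)-F(\vartheta_l,z_l)\big]+M_k-r_k,
\qquad M_k=\epsilon\sum_{l<k}\big[F(\vartheta_l,z_l)-\bar F(\vartheta_l)\big].
\]
Lemma \ref{L:lip} and the discrete Gronwall inequality yield $\max_k\norm{\theta_k-\vartheta_k}\le K(\max_k\norm{M_k}+\epsilon)$.

Given $\theta_0$, each scalar entry of $M_k$ is a sum of at most $T/\epsilon$ independent centered terms bounded by $K\epsilon$. By Doob's $L^2$ inequality, the maximum over $k$ of its absolute value has expectation at most $K\sqrt\epsilon$. Since $\norm{\cdot}_\square\le\norm{\cdot}_1$, the quantity $\norm{M_k}$ is at most a sum of $d+2$ averages of such absolute values. Thus $\E\max_k\norm{M_k}\le K\sqrt\epsilon$, and
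\begin{equation}\label{eq:B0}
\E\sup_t\norm{\theta_{\lfloor N_1t\rfloor}-\Phi_t\theta_0}\le KN_1^{-1/2}.
\end{equation}

\subsection{Bound for the distance from $\theta_0$ to $\theta^{N_2}$}\label{SS:N1}

Give the compact set $S$ the metric $\rho((w,u),(\hat w,\hat u))=|w-\hat w|+N_2^{-1}\sum_i|u_i-\hat u_i|$. The points $B^j=(W^{1,j}_\circ,(W^{2,i,j}_\circ)_i)$ are i.i.d.\ with law $\nu$. Let $\nu^{N_1}$ be their empirical measure.

Fix the initial weights, and let $\kappa$ be a coupling of the uniform measure on $[N_1]$ with $\nu$. Relabel $\theta_0$ and $\theta^{N_2}$ on $J'=([N_1]\times S,\kappa)$ through the two projections, keeping $I=[N_2]$. Their $C$ components agree, so
\begin{equation}\label{eq:B1}
\norm{\theta_0-\theta^{N_2}}\le\int\rho(B^j,b)\,\kappa(dj,db).
\end{equation}
The infimum of the right side over $\kappa$ is $\dW(\nu^{N_1},\nu)$. Empirical measures of an i.i.d.\ sequence converge weakly almost surely \cite[Theorem 11.4.1]{Du}. On a compact metric space, $\dW$ is bounded and metrizes weak convergence \cite[Theorem 6.9]{Vi}. Therefore, for fixed $N_2$,
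\begin{equation}\label{eq:B1b}
\lim_{N_1\to\infty}\E\,\dW(\nu^{N_1},\nu)=0.
\end{equation}

\subsection{Bound for the distance from $\theta^{N_2}$ to $\theta^\infty$}\label{SS:N2}

Fix the $C^i_\circ$, with empirical measure $\mu^{N_2}_c$, and let $\kappa$ be a coupling of the uniform measure on $[N_2]$ with $\mu_c$. Relabel both networks on $I'=([N_2]\times\cC,\kappa)$ and $J'=(S,\nu)$, again through the coordinate projections. At the labels $(i,c)$ and $(w,u)$,
\[
\theta^{N_2}-\theta^\infty=(C^i_\circ-c,\ u_i-m,\ 0).
\]
Call the middle component $\xi$. If $|f|\le1$ on $I'$, then $\xi^*f=N_2^{-1}\sum_if_i\,(u_i-m)$, where the numbers $f_i=N_2\int_{\{i\}\times\cC}f\,d\kappa$ lie in $[-1,1]$. Under $\nu$ the variables $u_i-m$ are independent, centered and bounded. Hence
\[
\norm{\xi^*f}_1^2\le\int\Big(\frac1{N_2}\sum_{i=1}^{N_2}f_i\,(u_i-m)\Big)^2d\nu\le\frac K{N_2}.
\]
This says that $\norm{\xi}_\square\le KN_2^{-1/2}$, and so
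\begin{equation}\label{eq:B2}
\inf_\kappa\norm{\theta^{N_2}-\theta^\infty}\le\dW(\mu^{N_2}_c,\mu_c)+KN_2^{-1/2}.
\end{equation}
On the real line, $\dW$ is the $L^1$ distance between distribution functions \cite{Va}. The empirical distribution function at any point is unbiased and has variance at most $1/(4N_2)$. Thus
\begin{equation}\label{eq:B2b}
\E\,\dW(\mu^{N_2}_c,\mu_c)=\int_{\min\cC}^{\max\cC}\E\big|(\mu^{N_2}_c-\mu_c)((-\infty,r])\big|\,dr\le\frac{\operatorname{diam}\cC}{2\sqrt{N_2}}.
\end{equation}

\subsection{Convergence of the network output}

For each value of the initial weights, insert \eqref{eq:B1} and \eqref{eq:B2} into \eqref{eq:stab} and take the infimum over the couplings. We obtain
\begin{align*}
\sup_{t,x}|g(\Phi_t\theta_0,x)-g^{N_2}_t(x)|&\le K\dW(\nu^{N_1},\nu),\\
\sup_{t,x}|g^{N_2}_t(x)-g_t(x)|&\le K\dW(\mu^{N_2}_c,\mu_c)+KN_2^{-1/2}.
\end{align*}
The second line and \eqref{eq:B2b} prove \eqref{eq:T2}. By \eqref{eq:B0} and Lemma \ref{L:lip},
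\begin{equation}\label{eq:B0g}
\E\sup_{t,x}|g^{N_1,N_2}_t(x)-g(\Phi_t\theta_0,x)|\le KN_1^{-1/2},
\end{equation}
so the first line and \eqref{eq:B1b} prove \eqref{eq:T1}. Both limits hold in $L^1$, hence in probability. In particular, for every $\eta>0$, Markov's inequality gives
\[
\limsup_{N_1\to\infty}\mathbb P\big[|g^{N_1,N_2}_t(x)-g_t(x)|>\eta\big]\le\frac K{\eta\sqrt{N_2}}\longrightarrow0\qquad\text{as }N_2\to\infty.
\]

\section{Proof of Theorem \ref{T}: Existence and uniqueness of the limit}\label{S:uniq}

We show that \eqref{eq:limit} is the equation for $\Phi_t\theta^\infty$ in other variables. The integral in the second line of \eqref{eq:limit} does not depend on $u$. Every solution therefore has the form
\begin{equation}\label{eq:shift}
\tilde C^c_t=C_t(c),\qquad \tilde W^{2,c,w,u}_t=U_t(c,w)+u-m,\qquad \tilde W^{1,w}_t=W_t(w),
\end{equation}
with $(C_0,U_0,W_0)=\theta^\infty$. The term $u-m$ integrates to zero in the definitions of $\tilde Z$ and $V$. So under the substitution \eqref{eq:shift}, the system is equivalent to
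\[
\theta(t)=\theta^\infty+\int_0^t\bar F(\theta(s))\,ds,\qquad g_t(x)=g(\theta(t),x),
\]
where $\theta(t)=(C_t,U_t,W_t)$ and the integral is taken label by label. A bounded solution of this equation is Lipschitz in $t$ in the supremum norm. By Lemma \ref{L:lip} it is then continuously differentiable, and by Lemma \ref{L:flow} it equals $\Phi_t\theta^\infty$. This proves uniqueness.

Conversely, $\bar F$ preserves the closed subspace of continuous networks on $(\cC,\cW^1)$, by dominated convergence. Hence $\Phi_t\theta^\infty$ is a continuous curve in that subspace, and \eqref{eq:shift} turns it into a continuous solution of \eqref{eq:limit}. Its output is the function $g_t$ of \eqref{eq:ident}. \qed

\section{Conclusions and future work}\label{S:concl}

The law of large numbers for two hidden layers follows from continuous dependence on the initial condition, once the middle weights are measured in the cut norm. The rate $N_2^{-1/2}$ is the distance between two initial conditions.

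Independence of the initial weights was used only to estimate such distances. The bound \eqref{eq:stab} is thus also available for bounded deterministic or correlated initializations. It would be interesting to know whether fluctuations can be transported from time zero in a similar way, and under what conditions the constants can be made uniform in $T$.

\appendix

\section{Limit of the first layer: proof of Lemma \ref{L:first}}\label{A:first}

For a network $\theta$ with $I=[N_2]$, let $\Gamma(\theta)$ be the image of the measure of $J$ under
\[
P_\theta(b)=\big(W(b),\,(U(i,b))_i,\,(C(i))_i\big).
\]
Relabeling $J$ does not change $\Gamma(\theta)$, and $\gamma^{N_1,N_2}_t=\Gamma(\theta_{\lfloor N_1t\rfloor})$. Define $\gamma^{N_2}_t=\Gamma(\Phi_t\theta^{N_2})$. This process has the required initial value. The quantities in \eqref{eq:gN2} are then the values $Z(i)$ and $g$ of the network $\Phi_t\theta^{N_2}$, in agreement with \eqref{eq:ident}. With $P_t=P_{\Phi_t\theta^{N_2}}$, the chain rule gives
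\[
\frac d{dt}f(P_t(b))=\int(y-g^{N_2}_t(x))\,(\mathcal A_{t,x}f)(P_t(b))\,\pi(dx,dy).
\]
Integrating in $b$ and $t$ yields \eqref{eq:evol}.

It remains to prove convergence. Testing with the indicator of $\{i\}$ shows that $\norm{U(i,\cdot)}_1\le N_2\norm{U}_\square$. For two networks on the same spaces it follows that
\[
\dW(\Gamma(\theta),\Gamma(\hat\theta))\le\int_J|P_\theta(b)-P_{\hat\theta}(b)|\,db\le N_2^2\norm{\theta-\hat\theta}.
\]
In particular $\gamma^{N_2}$ is continuous in $t$. Apply this inequality to $\theta_{\lfloor N_1t\rfloor}$ and $\Phi_t\theta_0$, and then to $\Phi_t\theta_0$ and $\Phi_t\theta^{N_2}$ relabeled as in Section \ref{SS:N1}. By \eqref{eq:B0}, \eqref{eq:stab} and \eqref{eq:B1},
\[
\E\sup_t\dW(\gamma^{N_1,N_2}_t,\gamma^{N_2}_t)\le KN_2^2\big(N_1^{-1/2}+\E\,\dW(\nu^{N_1},\nu)\big).
\]
The right side tends to zero as $N_1\to\infty$, by \eqref{eq:B1b}. \qed

\section{Simultaneous limits: proof of Corollary \ref{C:joint}}\label{A:joint}

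Compare $\theta_0$ directly with $\theta^\infty$, coupling $[N_2]$ with $\mu_c$ and $[N_1]$ with $\mu_{W^1}$. After taking infima over the couplings, the outer components contribute $\dW(\mu^{N_2}_c,\mu_c)+\dW(\mu^{N_1}_{W^1},\mu_{W^1})$ to $\norm{\theta_0-\theta^\infty}$. For the middle component, average the test functions as in Section \ref{SS:N2}. A bilinear form on a product of cubes attains its maximum at vertices, so the cut norm equals
\[
Q=\max_{f\in\{\pm1\}^{N_2},\,h\in\{\pm1\}^{N_1}}\frac1{N_1N_2}\sum_{i,j}f_ih_j\,(W^{2,i,j}_\circ-m).
\]
Hoeffding's lemma states that $\E e^{\lambda X}\le e^{\lambda^2\ell^2/8}$ for a centered variable $X$ with values in an interval of length $\ell$. With Jensen's inequality, it gives for $\lambda>0$
\[
e^{\lambda\E Q}\le\E e^{\lambda Q}\le2^{N_1+N_2}e^{K\lambda^2/(N_1N_2)}.
\]
The choice $\lambda^2=N_1N_2(N_1+N_2)$ yields $\E Q\le K(N_1^{-1}+N_2^{-1})^{1/2}$. The stated bound now follows from \eqref{eq:stab}, \eqref{eq:B2b} and \eqref{eq:B0g}. Finally, $\E\,\dW(\mu^{N_1}_{W^1},\mu_{W^1})$ does not depend on $N_2$, and it tends to zero for the same reason as \eqref{eq:B1b}. \qed

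\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{99}

\bibitem{AOY} D. Ara\'ujo, R. I. Oliveira and D. Yukimura. A mean-field limit for certain deep neural networks. arXiv:1906.00193, 2019.

\bibitem{BCW} E. Bayraktar, S. Chakraborty and R. Wu. Graphon mean field systems. arXiv:2003.13180, 2020.

\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem{Do} R. L. Dobrushin. Vlasov equations. \emph{Functional Analysis and Its Applications} 13:115--123, 1979.

\bibitem{Du} R. M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{EW} W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. arXiv:2007.15623, 2020.

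\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19:175--220, 1999.

\bibitem{HOPST} Z. Harchaoui, S. Oh, S. Pal, R. Somani and R. Tripathi. Stochastic optimization on matrices and a graphon McKean--Vlasov limit. arXiv:2210.00422, 2022.

\bibitem{JPS} P.-E. Jabin, D. Poyato and J. Soler. Mean-field limit of non-exchangeable systems. arXiv:2112.15406.

\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proceedings of the National Academy of Sciences} 115:E7665--E7671, 2018.

\bibitem{NP} P.-M. Nguyen and H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443, 2020.

\bibitem{OPST} S. Oh, S. Pal, R. Somani and R. Tripathi. Gradient flows on graphons: existence, convergence, continuity equations. arXiv:2111.09459, 2021.

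\bibitem{PN} H. T. Pham and P.-M. Nguyen. Global convergence of three-layer neural networks in the mean field regime. \emph{International Conference on Learning Representations}, 2021. arXiv:2105.05228.

\bibitem{RV} G. M. Rotskoff and E. Vanden-Eijnden. Trainability and accuracy of neural networks: an interacting particle system approach. arXiv:1805.00915, 2018.

\bibitem{SS1} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. arXiv:1805.01053, 2018.

\bibitem{SS} J. Sirignano and K. Spiliopoulos. Mean field analysis of deep neural networks. arXiv:1903.04440, 2019.

\bibitem{Sz} A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Mathematics 1464. Springer, 1991.

\bibitem{Va} S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. \emph{Theory of Probability and Its Applications} 18:784--786, 1974.

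\bibitem{Vi} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Zh} D. Zhou. Non-exchangeable mean-field theory for adaptive weights: propagation of dissociatedness and graphon sampling lemma. arXiv:2506.13587, 2025.

\end{thebibliography}

\end{document}
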